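# The Price of Factorization: Tight Round–Loss Bounds for Value Factorization under Private Payoff Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Value factorization lets each agent in a cooperative team act on its own utility. Multi-round value factorization (MRVF) also lets the agents revise their choices after hearing one another. We determine how much such schemes must lose when the agents are almost fully informed.

Let $n$ agents have $m$ actions each and payoffs in $[0,1]$. Suppose that each agent's observation determines every entry of the joint payoff table to within $\eta$. Over all such one-step games, the worst-case expected loss of the best $K$-round factorization against the full-information optimum is, up to absolute constants,

$$\min\{1,\sqrt{\eta n\ln m}\}\quad(K=1),\qquad \min\Big\{1,\frac{\eta n\ln m}{K\ln m+\ln n}\Big\}\quad(2\le K\le n).$$

The lower bounds allow arbitrary individual utilities, so they hold for every mixer and training loss. A second round turns the square root of $\eta$ into $\eta$, but a small fixed loss at fixed $\eta$ requires $\Omega(n)$ rounds. If an exact critic applies MRVF's rule of stopping at the first round that fails to improve, then any number of rounds has the same worst-case order as two.

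We also consider guarantees at every state. For continuous payoffs on a compact state space and sufficiently small observation errors, we determine the number of rounds each game needs to within one. All results concern what factorized policies can represent, not whether training finds them.

## 1. Introduction

In cooperative multi-agent reinforcement learning (MARL), a team must choose one of $m^n$ joint actions, although each agent controls a single coordinate. Value factorization methods such as VDN (Sunehag et al., 2018) and QMIX (Rashid et al., 2018) have every agent maximize an individual utility. Tao et al. (2026) trace the failures of these methods to suboptimal stable points and propose MRVF. In MRVF the agents announce greedy actions, condition on the announcement, and try again until the payoff stops increasing.

Three questions about this idea remain.

- Can several rounds achieve something that no single-round design can?
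- How many rounds does a team need?
- Are parallel rounds more efficient than letting agents decide in turn, as Tao et al. suggest?

An analysis of one commonly known payoff table cannot give design-independent answers, because one round can represent the optimum of any such table. The questions become substantive once agents hold slightly different views of the table. Two agents may then aim at different near-optimal joint actions and produce a bad mixture of the two.

**We determine the exact order of this loss.** Suppose each agent can compute the table to within $\eta$ in every entry. An agent that could dictate the whole joint action would lose at most $2\eta$, so any greater loss is due to factorization. Table 1 lists the worst-case loss of the best policy in each framework.

| Framework | Worst-case loss (capped at 1) |
|---|---|
| One round | $\Theta(\sqrt{\eta n\ln m})$ |
| $K$ rounds, $2\le K\le n$ | $\Theta\big(\eta n\ln m/(K\ln m+\ln n)\big)$ |
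| Any $K\ge2$, stopped by an exact critic at the first non-improvement | $\Theta\big(\eta n\ln m/\ln(nm)\big)$ |
| Sequential, each agent deciding once | $\Omega\big(\eta n\ln m/\ln(nm)\big)$ and $O(\eta n)$ |

*Table 1. Expected loss in one-step games with payoffs in $[0,1]$ and private errors at most $\eta$. All constants are absolute.*

This answers the three questions in the worst case. **1) Rounds help.** As $\eta\to0$, two rounds beat every single-round design by an unbounded factor. **2) Large teams need many rounds.** The loss eventually falls like $\eta n/K$, and stopping at the first non-improvement forfeits this gain. **3) Two parallel rounds match $n$ sequential steps.** Their worst-case loss is at most a constant multiple of the sequential one.

**We also characterize guarantees that hold at every state.** For continuous payoffs on a compact state space and sufficiently small errors, the required number of rounds is within one of $\lceil\log_{n(m-1)+1}g\rceil$. Here $g$ is a topological invariant of the game at the chosen tolerance.

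## 2. Related Work

**Value-based Methods** QTRAN (Son et al., 2019), Weighted QMIX (Rashid et al., 2020) and QPLEX (Wang et al., 2021) change the loss or enlarge the mixer to handle non-monotonic payoffs. Wan et al. (2022), Hu et al. (2026) and Tao et al. (2026) analyze which greedy actions are stable during training. Our lower bounds apply to whatever utilities training produces.

**Policy-based Methods** Decentralized policies, such as those of MAPPO (Yu et al., 2022), are single-round schemes in our sense. Fu et al. (2022) and Ye et al. (2022) let each agent condition on its predecessors' actions. Executing such a policy corresponds to the last row of Table 1.

**Communication-based Methods** Schroeder de Witt et al. (2019) coordinate agents with noisy common knowledge through correlated sampling, and measure the effect of noise experimentally. Cummings et al. (2016) bound the advice that a fully informed coordinator must broadcast. Aaronson (2005) studies agreement on an expectation, and Bedaywi et al. (2026) study computationally efficient protocols for collaborative decisions. In our setting no agent need be exactly informed, and each controls only one coordinate.

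**Other Related Work** The fragility of coordination without common knowledge is classical (Rubinstein, 1989; Halpern and Moses, 1990). Obtaining equal outputs from nearby inputs is also the subject of replicable learning (Impagliazzo et al., 2022; Dixon et al., 2023; Chase et al., 2023). To our knowledge, the bounds in Table 1 and the round formula are new. Appendix A identifies the techniques we borrow.

## 3. Background

### 3.1. Dec-POMDP with Private Payoff Errors

There are $n\ge2$ agents with $m\ge2$ actions each, and $\mathcal U=[m]^n$ is the joint action space. We write

$$N=m^n,\qquad \lambda=\ln N,\qquad L=n(m-1)+1,\qquad b_K=K\ln m+\ln n.$$

A *table* is a vector $q\in[0,1]^{\mathcal U}$, and $\|\cdot\|$ is the maximum norm. The regret of a joint action is $\operatorname{reg}(q,u)=\max_vq(v)-q(u)$. It satisfies

$$|\operatorname{reg}(q,u)-\operatorname{reg}(q',u)|\le2\|q-q'\|.\tag{1}$$

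A *game* is a one-step Dec-POMDP. It consists of a finitely supported joint law of a state $s$ and observations $\tau_1,\dots,\tau_n$, together with a table $Q_s$ for each state. The *loss* of a policy that executes $u$ is $\mathbb E\operatorname{reg}(Q_s,u)$. Longer horizons appear in Section 5.3.

**Definition 3.1 ($\eta$-Accurate Game).** For $0<\eta\le1$, a game is $\eta$-accurate if each agent has a table $q_i=q_i(\tau_i)$ with $\|q_i-Q_s\|\le\eta$ almost surely.

### 3.2. Multi-Round Value Factorization

**Definition 3.2 ($K$-Round Factorization).** In round $k=1,\dots,K$, the agents simultaneously announce

$$\bar u_i^k\in\arg\max_a Q_i^k(\tau_i,\bar u^1,\dots,\bar u^{k-1},a),$$

with a fixed rule for ties. The utilities $Q_i^k$ are arbitrary functions and may be tailored to the game. We call $\bar u^k$ the $k$-th *proposal*.

Any function of an agent's observation and the earlier proposals is greedy for an indicator utility. We therefore describe factorizations directly by their announcements.

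### 3.3. Execution Modes

We consider three ways of choosing the executed action.

- **Last:** execute $\bar u^K$. No critic is needed.
- **Best:** execute the proposal with the largest true payoff $Q_s(\bar u^k)$.
- **Stop:** execute $\bar u^{k-1}$ for the first $k\ge2$ with $Q_s(\bar u^k)\le Q_s(\bar u^{k-1})$, or $\bar u^K$ if there is no such $k$. This is MRVF's early termination with an exact critic that sees the state.

In *sequential execution*, agents $1,\dots,n$ instead commit to their actions in turn. Each sees its own observation and the earlier commitments.

**Definition 3.3 (Price of Factorization).** For each mode, $\Gamma_K^{\rm mode}$ is the supremum, over $\eta$-accurate games, of the smallest loss of a $K$-round factorization. We define $\Gamma^{\rm seq}$ likewise for sequential execution.

For $K=1$ the three modes coincide, and we write $\Gamma_1$. Private or shared randomness does not change these quantities, since for a given game the best seed can be fixed.

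## 4. A General Law for the Loss of Value Factorization

We write $\asymp$ for equality up to absolute constant factors.

**Theorem 4.1 (Round–Loss Law).** *Let $n,m\ge2$ and $0<\eta\le1$.*

*(a)* $\ \frac1{27}\min\{1,\sqrt{\eta\lambda}\}\le\Gamma_1\le\min\{1,6\sqrt{\eta\lambda}\}$.

*(b) For $2\le K\le n$,* $\ \Gamma_K^{\rm best}\asymp\Gamma_K^{\rm last}\asymp\min\{1,\eta\lambda/b_K\}$.

*(c) For every $K\ge2$,* $\ \Gamma_K^{\rm stop}\asymp\min\{1,\eta\lambda/\ln(nm)\}$.

*(d)* $\ \frac1{160}\min\{1,\eta\lambda/\ln(nm)\}\le\Gamma^{\rm seq}\le2n\eta$.

This section explains the lower bounds, and Section 5 gives the matching schemes. All proofs are in Appendix C.

### 4.1. Loss in a Single Round

Split the team into two halves that must name the same binary word. Let the best word change slowly with the state, and let the halves see nearly the same state. Along each coordinate of the state, the team faces a choice. If it never changes its word, it ignores the change in payoff. If it does change its word, the halves sometimes fall on opposite sides of the switch. Balancing the two costs gives $\sqrt{\eta\lambda}$.

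### 4.2. Information Carried by the Announcements

One round transmits $n\log_2m$ bits, enough to name any joint action. A bound on total communication therefore does not explain Theorem 4.1(b). We use instead the fact that **each individual agent says little**.

The next lemma covers any *broadcast protocol of budget $K$*, in which each agent announces $K$ symbols from $[m]$ in a publicly determined order (Appendix B.1).

**Lemma 4.2.** *Suppose the observations are independent given $s$, and*

$$\operatorname{Var}\big(\mathbb E[f(\tau_i)\mid s]\big)\le\rho^2\operatorname{Var}f(\tau_i)\quad\text{for all $i$ and all real $f$.}\tag{2}$$

*Let $\Pi$ be the transcript of a broadcast protocol of budget $K$. Let $\Pi'$ be its transcript on observations that have the same marginals but are independent of one another and of $s$. Then*

$$d_{\rm TV}\big((s,\Pi),(s,\Pi')\big)\le4n\,m^{K/2}\rho.$$

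An observation can be accurate and still have exponentially small $\rho$. We place the joint actions on an expander graph, let the payoff decrease with distance from a hidden vertex, and show each agent a random neighbor of that vertex.

**Theorem 4.3.** *Let $1\le K\le n$ and $0<\eta\le1$. There is an $\eta$-accurate game with the following properties.*

1. *The optimal payoff in every state is at least $\frac1{40}\min\{1,\eta\lambda/b_K\}$.*
2. *For every broadcast protocol of budget $K$, and any $K$ joint actions computed from its transcript, with probability at least $1/4$ all $K$ actions have payoff zero.*

Every agent in this game knows a joint action within $\eta$ of optimal, namely the vertex it observes.

### 4.3. Consequences for Existing Frameworks

**MRVF:** Whatever critic is used, MRVF executes one of its proposals. To guarantee loss at most $\delta<1/160$ on all $\eta$-accurate games with $K\le n$ rounds, it therefore needs

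$$K\ge\frac{n\eta}{160\,\delta}-\log_mn.$$

**Strict improvement:** In the game of Theorem 4.3 for $K=2$, the first two proposals both pay zero with probability at least $1/4$. The Strict Improvement Condition of Tao et al., measured by the true payoff, then fails in round two. Early termination discards all later rounds.

**Sequential execution:** It takes $n$ steps, but each agent speaks once. Theorem 4.3 thus applies with $K=1$.

## 5. Attaining the Law with Multi-Round Value Factorization

The optimal schemes use their early rounds to agree on *how* to turn a table into an action. Their early proposals need not have high payoffs.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for $2\le K\le n$, every $\eta$-accurate game has a $K$-round factorization whose last proposal has loss at most $C\eta\lambda/b_K$. Each announcement depends only on $\tau_i$, the round index and the preceding proposal.*

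### 5.1. Designs for Agreement

Fix a game, and let $\mathcal Q$ be the finite set of true and estimated tables that occur. A *rule* is a map $\sigma:\mathcal Q\to\mathcal U$. Its *radius* $\operatorname{rad}_\sigma(q)$ is the distance from $q$ to the nearest table at which $\sigma$ takes another value. If the radius at $Q_s$ exceeds $\eta$, all agents that apply $\sigma$ to their own tables obtain the same joint action.

**Lemma 5.2.** *For every $\delta>0$ there is a random rule $\sigma$ that always satisfies $\operatorname{reg}(q,\sigma(q))\le\delta$ on $\mathcal Q$, and such that for each $q\in\mathcal Q$,*

$$\Pr[\operatorname{rad}_\sigma(q)>r]\ge e^{-8r\lambda/\delta}\quad(0<r\le\delta/4),\qquad \Pr[\operatorname{rad}_\sigma(q)\le r]\le\frac{8r\lambda}{\delta}\quad(r>0).$$

One such rule gives the single-round upper bound. With more rounds, the agents can choose among rules. For a list $\sigma_1,\dots,\sigma_J$, define

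$$V_r(q)=\min\{\operatorname{reg}(q,\sigma_j(q)):\operatorname{rad}_{\sigma_j}(q)>r\}.$$

Call the list *complete* if at every $q\in\mathcal Q$ some rule has radius greater than $5\eta$.

**Lemma 5.3.** *For $4\le J\le N$ there is a random list of $J$ rules that is always complete and satisfies $\mathbb E\,V_{5\eta}(q)\le C_1\eta\lambda/\ln J$ for each $q\in\mathcal Q$. The constant $C_1$ is absolute.*

Most rules in this list are independent draws from Lemma 5.2. Four further rules form a fallback that is always available and has expected regret $O(\eta\lambda)$. The fallback keeps the bound linear in $\eta$ even when $J$ is small.

### 5.2. Overview of the Scheme

**Lemma 5.4.** *Let $2\le K\le n$, and take a complete list with $J=L$ or $J=m^{K-1}$ rules. There is a $K$-round factorization whose last proposal always has regret at most $V_{5\eta}(Q_s)+8\eta$. Each announcement depends only on $\tau_i$, the round index and the preceding proposal.*

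Say that agent $i$ *endorses* rule $j$ if

$$\operatorname{rad}_{\sigma_j}(q_i)>2\eta\quad\text{and}\quad\operatorname{reg}(q_i,\sigma_j(q_i))\le V_{4\eta}(q_i)+4\eta.\tag{3}$$

The team selects a rule in one of two ways.

1. **Polling ($J=L$).** Each agent owns $m-1$ of the first $L-1$ rules. In round one it names a rule that it owns and endorses. If it has none, it uses its remaining symbol to pass. The team selects the first rule named, or rule $L$ if everyone passes.
2. **Relaying ($J=m^{K-1}$).** Agent 1 picks a rule that it endorses and announces one base-$m$ digit of its index per round. Each agent $i\ge2$ repeats the preceding symbol of agent $i-1$. The proposal $\bar u^{K-1}$ then contains all $K-1$ digits.

In the next round, agent $i$ announces coordinate $i$ of $\sigma_j(q_i)$, where $j$ is the selected rule. Any remaining rounds repeat this proposal. Polling accounts for the term $\ln n$ in $b_K$, and relaying for the term $K\ln m$.

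### 5.3. Longer Horizons

Consider a finite Dec-POMDP with discount $\gamma<1$. Let $Q^*$ and $V^*$ be the optimal values of the underlying fully observed MDP. Call the Dec-POMDP *$\eta$-accurate* if, for some baseline $c(s)$, each $Q_s=Q^*(s,\cdot)-c(s)$ is a table, and every agent's history always determines the current $Q_s$ to within $\eta$.

**Corollary 5.5.** *Let $1\le K\le n$. Allow $K$ rounds at every time step, with time-dependent utilities, in mode last or best. Over $\eta$-accurate Dec-POMDPs, the worst-case gap between $\mathbb EV^*(s_0)$ and the best attainable return is of order $\Gamma_K^{\rm last}/(1-\gamma)$.*

## 6. Rounds Needed for a Guarantee at Every State

Expected loss tolerates rare failures, whereas Tao et al. seek a good action for every history. We now determine the number of rounds such a guarantee needs, separately for each game.

Let $X$ be a compact metric space, let $s\mapsto Q_s$ be continuous on $X$, and fix $0<\delta\le1$. Each agent observes a point $\tau_i\in X$. A factorization is *$\delta$-safe* if, for some $\eta>0$, the executed action has regret below $\delta$ for every $s$ and all observations with $\operatorname{dist}(\tau_i,s)<\eta$. The utilities need not be continuous.

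**Definition 6.1 (List Number).** The list number $g_\delta$ is the least $g$ for which there is a continuous map $p$ from $X$ to probability vectors on $\mathcal U$ such that each $p(s)$ is supported on at most $g$ actions, all with regret below $\delta$ at $s$.

Normalizing the weights $(\delta-\operatorname{reg}(Q_s,u))_+$ shows that $g_\delta\le N$.

**Theorem 6.2.** *In mode last or best, the least number of rounds $K_\delta$ of a $\delta$-safe factorization satisfies*

$$\big|K_\delta-\lceil\log_Lg_\delta\rceil\big|\le1.$$

**Corollary 6.3.**

*(a) If $X=[0,1]^{\mathcal U}$ and $Q_s=s$, then $g_\delta=N$. Hence $K_\delta\asymp n\ln m/\ln(nm)$.*

*(b) If $X=[0,1]^D$, then $g_\delta\le D+1$. Hence $K_\delta\le3$ whenever $D<L^2$.*

Part (a) holds however small the observation error is. Part (b) gives a setting in which three rounds, the number used by Tao et al., suffice. The error it tolerates depends on the game and on $\delta$.

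## 7. Conclusion

We have determined, up to absolute constants, the worst-case loss of $K$-round value factorization for $K\le n$ when each agent knows the payoff table to within $\eta$. One round pays a square-root price. Two rounds make the dependence on $\eta$ linear, and removing the dependence on team size takes linearly many rounds. The gain from those later rounds is available only if proposals are allowed not to improve. For guarantees at every state under small errors, the number of rounds is the base-$L$ logarithm of the game's list number, rounded up, to within one.

## A. Relationship to Existing Work

**Relationship to MRVF** The multi-round architecture and its stopping rule come from Tao et al. (2026). Their guarantee treats one joint history at a time and lets the utilities be chosen separately for each. We require agent $i$'s utility to depend only on its own observation and the announcements. Our bounds show what this requirement costs, and they do not contradict that guarantee.

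**Relationship to Random Partitions** Lemma 5.2 adapts the random partition of Calinescu et al. (2001), and its analysis by Mendel and Naor (2007, Lemma 3.1), from metric balls to sets of near-optimal actions. Short advice that selects a robust rounding appears in Grossman and Liu (2019) and Dixon et al. (2023). We add the four-rule fallback and the selection of a rule by agents whose tables differ.

**Relationship to Communication Lower Bounds** Condition (2) bounds maximal correlation, which Witsenhausen (1975) used to limit agreement. Lemma 4.2 follows the idea, found in Steinhardt et al. (2016), that a few bits per sample reveal little more than statistical queries. Our expander is a random Cayley graph, as in Alon and Roichman (1994). The single-round lower bound uses a chain of indistinguishable states in the tradition of Rubinstein (1989).

**Relationship to List Replicability** The list number is a continuous version of the list complexity of Dixon et al. (2023) and Chase et al. (2023). Corollary 6.3 evaluates it by arguments of the kind they use. Bounding the branching of an algorithm by a covering invariant goes back to Smale (1987), and sorting a partition of unity is a standard device in dimension theory. The contribution of Theorem 6.2 is the factor $L$ per simultaneous round, in both directions.

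## B. Definitions

### B.1. Broadcast Protocol

A *broadcast protocol of budget $K$* produces $nK$ public symbols from $[m]$. The transcript so far determines the next speaker. The speaker's symbol is a function of its observation and that transcript. In every full transcript, each agent speaks exactly $K$ times.

A $K$-round factorization is such a protocol: within each round the agents speak in turn and ignore that round's earlier symbols. Sequential execution is a protocol of budget one.

### B.2. Radius of a Rule

For a rule $\sigma$ on the finite set $\mathcal Q$, let

$$\operatorname{rad}_\sigma(q)=\min\{\|q'-q\|:q'\in\mathcal Q,\ \sigma(q')\ne\sigma(q)\}.$$

A constant rule has infinite radius. For any other rule the radius is 1-Lipschitz. Indeed, if $\sigma(q)=\sigma(q')$, the two radii are distances to the same set. Otherwise both are at most $\|q-q'\|$.

## C. Proofs

### C.1. Lower Bounds

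**Proof of the lower bound in Theorem 4.1(a).** Let team $A$ consist of the first $\lfloor n/2\rfloor$ agents and team $B$ of the rest. Set

$$d=\big\lfloor\lfloor n/2\rfloor\log_2m\big\rfloor\ge\tfrac n6\log_2m\ge\tfrac\lambda5,\qquad M=1+\lceil(\eta d)^{-1/2}\rceil\ge2.$$

Fix a surjection from each team's joint actions onto $\{0,1\}^d$, and call the image the team's *word*.

Let $G=\{0,\frac1{M-1},\dots,1\}$. The state $x$ is uniform on $G^d$. Choose $j\in[d]$ uniformly, and obtain $x^{+j}$ by raising coordinate $j$ one grid step, unless it already equals 1. Team $A$ observes $x$. Team $B$ observes $y$, which equals $x$ or $x^{+j}$ with probability $1/2$ each.

The payoff is zero if the two words differ. If both equal $v$, it is

$$\frac12+\frac1{Md}\sum_{l=1}^d(1-|x_l-v_l|).$$

The tables at $x$ and $y$ differ by at most $1/(dM(M-1))\le\eta$, so the game is $\eta$-accurate.

A single-round factorization determines words $f_A(x)$ and $f_B(y)$. Whether or not they agree, its regret is at least

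$$\frac12\mathbf 1[f_A(x)\ne f_B(y)]+\frac1{Md}\sum_{l=1}^d\Big(|x_l-f_A(x)_l|-\min\{x_l,1-x_l\}\Big).\tag{4}$$

Every summand is nonnegative.

A *line in direction $l$* is a set of $M$ grid points that agree outside coordinate $l$. Let $\alpha$ be the fraction of all lines on which $f_A$ is not constant.

Take such a line, in direction $l$. It contains a point $z$ with $f_A(z)\ne f_A(z^{+l})$. The word $f_B(z^{+l})$ differs from at least one of these two. Given that $j=l$ and that $x$ lies on the line, each of the outcomes $(x,y)=(z,z^{+l})$ and $(z^{+l},z^{+l})$ has probability at least $1/(2M)$. The first term of (4) therefore has mean at least $\alpha/(4M)$.

On a line in direction $l$ where $f_A$ is constant, summand $l$ has average $\frac1M\sum_{a\in G}|a-\frac12|\ge\frac14$. The second term of (4) therefore has mean at least $(1-\alpha)/(4M)$.

The loss is thus at least $1/(4M)$. Since $M\le3\max\{1,(\eta d)^{-1/2}\}$ and $12\sqrt5<27$, the bound follows. ∎

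**Proof of Lemma 4.2.** For a transcript prefix $h$, let $f_i^h(\tau_i)$ indicate that every symbol of agent $i$ in $h$ is the one it would announce on observing $\tau_i$. Put

$$w_i^h(s)=\mathbb E[f_i^h(\tau_i)\mid s],\qquad v_i^h=\mathbb Ef_i^h(\tau_i).$$

Given $s$, the transcript $\Pi$ begins with $h$ with probability $\prod_iw_i^h(s)$. The transcript $\Pi'$ does so with probability $P'(h)=\prod_iv_i^h$. By (2),

$$\mathbb E|w_i^h(s)-v_i^h|\le\rho\sqrt{v_i^h}.\tag{5}$$

Suppose that agent $i$ speaks after $h$, so that $\sum_af_i^{ha}=f_i^h$. When both processes can reach $h$, the next symbol has laws $(w_i^{ha}(s)/w_i^h(s))_a$ and $(v_i^{ha}/v_i^h)_a$. For nonzero nonnegative vectors $w$ and $v$, the triangle inequality gives

$$\frac12\Big\|\frac w{\|w\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{\|w-v\|_1}{\|v\|_1}.$$

The two laws are therefore at total variation distance at most

$$D_h(s)=\frac1{v_i^h}\sum_a|w_i^{ha}(s)-v_i^{ha}|.$$

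By (5) and Cauchy–Schwarz, $\mathbb ED_h(s)\le\rho\sqrt{m/v_i^h}$.

Given $s$, couple the processes one symbol at a time, maximally as long as they agree. Both reach $h$ with probability at most $P'(h)$. Let $H_{i,k}$ be the set of prefixes with $P'(h)>0$ after which agent $i$ speaks for the $k$-th time. Summing over the place of the first disagreement gives

$$d_{\rm TV}\big((s,\Pi),(s,\Pi')\big)\le\rho\sqrt m\sum_{i=1}^n\sum_{k=1}^K\sum_{h\in H_{i,k}}\frac{P'(h)}{\sqrt{v_i^h}}.\tag{6}$$

No member of $H_{i,k}$ is a prefix of another, so $\sum_{h\in H_{i,k}}P'(h)\le1$.

Now fix the observations of all agents other than $i$. A member of $H_{i,k}$ that is consistent with them is determined by the $k-1$ earlier symbols of agent $i$. Writing $\tau_l'$ for the independent observations, we obtain

$$\sum_{h\in H_{i,k}}\frac{P'(h)}{v_i^h}=\mathbb E\sum_{h\in H_{i,k}}\prod_{l\ne i}f_l^h(\tau_l')\le m^{k-1}.$$

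By Cauchy–Schwarz, the innermost sum in (6) is at most $m^{(k-1)/2}$. Hence (6) is at most $n\rho\sum_{k\le K}m^{k/2}\le4n\rho m^{K/2}$. ∎

**Proof of Theorem 4.3.** Identify $\mathcal U$ with the group $\mathbb Z_m^n$. Set

$$\rho=\frac1{16n\,m^{K/2}},\qquad R=\lfloor8\lambda/\rho^2\rfloor+1.$$

**First, we choose the noise.** Draw $z_1,\dots,z_R$ independently and uniformly from $\mathcal U$. For a nontrivial character $\chi$, Hoeffding's inequality for the real and imaginary parts gives

$$\Pr\Big[\Big|\frac1R\sum_r\chi(z_r)\Big|>\rho\Big]\le4e^{-R\rho^2/4}<\frac4{N^2}.$$

There are fewer than $N$ such characters, and $N\ge4$. We can therefore fix a list for which all these averages have modulus at most $\rho$.

Let $s$ be uniform on $\mathcal U$. Let $\tau_i=s+Z_i$, where the $Z_i$ are independent uniform draws from the list. The map $f\mapsto\mathbb E[f(\tau_i)\mid s]$ multiplies every nonconstant Fourier coefficient by a number of modulus at most $\rho$. Parseval's identity gives (2).

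**Second, we define the payoff.** Let $|u|$ be the least number of terms $\pm z_r$ that sum to $u$, or $\infty$ if there is no such sum. Define

$$T=\min\Big\{\lfloor1/\eta\rfloor,\ 1+\Big\lfloor\frac{\ln(N/(2K))}{\ln(2R+1)}\Big\rfloor\Big\},\qquad Q_s(u)=\eta\,(T-|u-s|)_+.$$

We have $T\ge1$ because $N\ge2n\ge2K$. The optimal payoff is $\eta T\le1$. Since $|\tau_i-s|\le1$, the table $q_i=Q_{\tau_i}$ is within $\eta$ of $Q_s$.

A fixed action has positive payoff in at most $(2R+1)^{T-1}\le N/(2K)$ states. The transcript $\Pi'$ is independent of $s$. So $K$ actions computed from $\Pi'$ include one with positive payoff with probability at most $1/2$. By Lemma 4.2, replacing $\Pi'$ with $\Pi$ adds at most $1/4$. This proves property 2.

**Finally, we bound $T$.** Using $\lambda\le nm$, we have $2R+1\le4609\,n^3m^{K+1}$. Since $b_K\ge\ln4$, it follows that $\ln(2R+1)\le10b_K$.

If $n\ge4$, then $2K\le2n\le N^{3/4}$, so $\ln(N/(2K))\ge\lambda/4$. If $n\le3$, then $\lambda/(40b_K)\le1$. In both cases the second entry in the definition of $T$ is at least $\lambda/(40b_K)$. The first entry is at least $1/(2\eta)$. This proves property 1. ∎

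### C.2. Upper Bounds

**Proof of Lemma 5.2.** Order $\mathcal U$ uniformly at random, and independently choose $x$ uniformly in $[\delta/2,\delta]$. Let $\sigma(q)$ be the first action with $\operatorname{reg}(q,u)\le x$.

Fix $q$ and $r\le\delta/4$. For $y\ge0$, put $S(y)=\{u:\operatorname{reg}(q,u)\le y\}$ and $F(y)=\ln|S(y)|\in[0,\lambda]$. If $\|q'-q\|\le r$, then (1) gives

$$S(x-2r)\subseteq\{u:\operatorname{reg}(q',u)\le x\}\subseteq S(x+2r).$$

Hence $\operatorname{rad}_\sigma(q)>r$ whenever the first member of $S(x+2r)$ lies in $S(x-2r)$. Given $x$, this event has probability $e^{F(x-2r)-F(x+2r)}$. Moreover,

$$\mathbb E[F(x+2r)-F(x-2r)]=\frac2\delta\Big(\int_{\delta-2r}^{\delta+2r}F-\int_{\delta/2-2r}^{\delta/2+2r}F\Big)\le\frac{8r\lambda}\delta.$$

Jensen's inequality gives the first bound. The second follows from the first when $r\le\delta/4$. For larger $r$, its right-hand side exceeds one. ∎

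**Proof of Lemma 5.3.**

**First, we build two rules that form a complete list.** For each integer $\ell\ge0$, put $\delta_\ell=2^\ell\eta\lambda$. If $\delta_\ell<1$, draw a rule $\pi_\ell$ from Lemma 5.2 with parameter $\delta_\ell$. Otherwise let $\pi_\ell$ be constant. In both cases its regret is at most $\delta_\ell$. Define

$$\phi(q)=\max\Big\{0,\ \max_\ell\Big(\ell+1-\frac{\operatorname{rad}_{\pi_\ell}(q)}{12\eta}\Big)\Big\},$$

omitting the constant rules from the inner maximum. The function $\phi$ is finite and $\frac1{12\eta}$-Lipschitz. Every integer $\ell\ge\phi(q)$ satisfies $\operatorname{rad}_{\pi_\ell}(q)\ge12\eta$.

For $e\in\{0,1\}$, let $\ell_e(q)$ be the least integer of parity $e$ that is at least $\phi(q)$. Define the rule $\psi_e(q)=\pi_{\ell_e(q)}(q)$.

Given $q$, choose $e$ so that $\phi(q)$ is at distance at least $1/2$ from every integer of parity $e$. If $\|q'-q\|\le5\eta$, then $|\phi(q')-\phi(q)|<1/2$, so $\ell_e(q')=\ell_e(q)$. The rule at this level has radius at least $12\eta$ at $q$, so $\psi_e(q')=\psi_e(q)$. Since also $\ell_e(q)\le\phi(q)+2$, we obtain

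$$\operatorname{rad}_{\psi_e}(q)>5\eta,\qquad\operatorname{reg}(q,\psi_e(q))\le4\eta\lambda\,2^{\phi(q)}.\tag{7}$$

**Second, we combine two independent pairs.** For an integer $x\ge0$, the event $\phi(q)>x$ requires $\operatorname{rad}_{\pi_\ell}(q)<12\eta(\ell+1-x)$ for some $\ell\ge x$. By Lemma 5.2,

$$\Pr[\phi(q)>x]\le\sum_{\ell\ge x}96(\ell+1-x)2^{-\ell}=384\cdot2^{-x}.$$

Take two independent copies of the construction, and let $\Phi$ be the smaller of their two values of $\phi(q)$. Then

$$\mathbb E\,2^\Phi\le1+\sum_{x\ge0}2^x\Pr[\Phi>x]\le1+2\cdot384^2.$$

By (7), these four rules form a complete list with $\mathbb EV_{5\eta}(q)\le C_0\eta\lambda$, for an absolute constant $C_0$.

**Finally, we add $J-4$ independent rules** from Lemma 5.2, with $\delta=96\eta\lambda/\ln J\ge96\eta$. Each has radius greater than $6\eta$ at $q$ with probability at least $J^{-1/2}$. The probability that none does is at most

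$$e^{-(J-4)/\sqrt J}\le e^{2-\sqrt J}\le e^2/\ln J.$$

This event is independent of the first four rules. Therefore

$$\mathbb EV_{5\eta}(q)\le(96+e^2C_0)\frac{\eta\lambda}{\ln J}.\qquad∎$$

**Proof of Lemma 5.4.** Let $\|q-q'\|\le\eta$ and $0\le r\le4\eta$. A rule with radius greater than $r+\eta$ at $q$ takes the same value at $q'$, and has radius greater than $r$ there. By (1),

$$V_r(q')\le V_{r+\eta}(q)+2\eta.\tag{8}$$

**A rule endorsed by any agent is good.** Suppose agent $i$ endorses rule $j$. The true table and all agents' tables are within $2\eta$ of $q_i$, so $\sigma_j$ takes one value $u$ on all of them. By (1), (3) and (8),

$$\operatorname{reg}(Q_s,u)\le V_{4\eta}(q_i)+6\eta\le V_{5\eta}(Q_s)+8\eta.$$

**Some rule is endorsed by every agent.** Let $j^*$ attain $V_{3\eta}(Q_s)$. At each $q_i$, this rule has radius greater than $2\eta$ and takes the same value as at $Q_s$. By (1) and (8),

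$$\operatorname{reg}(q_i,\sigma_{j^*}(q_i))\le V_{3\eta}(Q_s)+2\eta\le V_{4\eta}(q_i)+4\eta.$$

In relaying, agent 1 therefore has an endorsed rule to announce. In polling, a named rule is endorsed. If everyone passes, then no agent owns $j^*$, so $j^*=L$. Both schemes of Section 5.2 thus select an endorsed rule, and the next proposal is its common value. ∎

**Proof of the upper bound in Theorem 4.1(d).** Agent $i$ maximizes $q_i$ over the joint actions that extend the earlier commitments, and commits to coordinate $i$ of a maximizer. The best true payoff among the remaining extensions falls by at most $2\eta$ at each step. The final regret is at most $2n\eta$. ∎

**Proof of Theorem 5.1.** If $n=m=2$, then $K=2$. The sequential scheme above fits into two rounds, with agent 1 repeating its symbol, and loses at most $4\eta=6\eta\lambda/b_2$.

Otherwise let $J=\max\{L,m^{K-1}\}$. Then $4\le J\le N$ and

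$$\ln J\ge\tfrac12\big(\ln n+(K-1)\ln m\big)\ge b_K/4.$$

Average Lemma 5.3 over the state, and fix a list with $\mathbb E_sV_{5\eta}(Q_s)\le C_1\eta\lambda/\ln J$. By Lemma 5.4 and $\ln J\le\lambda$, the loss is at most $4(C_1+8)\eta\lambda/b_K$. ∎

### C.3. The Round–Loss Law

**Proof of Theorem 4.1.** Every loss is at most one.

(a) The lower bound was proved in Appendix C.1. For the upper bound, draw $\sigma$ from Lemma 5.2 and let agent $i$ play coordinate $i$ of $\sigma(q_i)$. Unless $\operatorname{rad}_\sigma(Q_s)\le\eta$, the team executes $\sigma(Q_s)$. The loss averaged over $\sigma$ is therefore at most $\delta+8\eta\lambda/\delta$. Take $\delta=\sqrt{8\eta\lambda}$ and fix a rule that does at least as well as the average.

(b) Combine Theorems 4.3 and 5.1 with $\Gamma_K^{\rm best}\le\Gamma_K^{\rm last}$.

(c) Apply Theorem 4.3 with budget two to the first two rounds. With probability at least $1/4$, both proposals pay zero, and the process stops and executes the first. For the upper bound, run the two-round scheme of Theorem 5.1 and then repeat its last proposal. The stopping rule executes the better of the first two proposals. Finally, $b_2\asymp\ln(nm)$.

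(d) Apply Theorem 4.3 with $K=1$. The upper bound was proved in Appendix C.2. ∎

**Proof of Corollary 5.5.** Telescoping the Bellman equation gives, for any policy,

$$\mathbb EV^*(s_0)-\mathbb E\sum_t\gamma^tr_t=\sum_t\gamma^t\,\mathbb E\operatorname{reg}(Q_{s_t},u_t).$$

Once the utilities before time $t$ are fixed, the state and histories at time $t$ form a finite $\eta$-accurate game. Choose the utilities at time $t$ optimally for that game. Each expected regret is then at most $\Gamma_K^{\rm last}$.

For the converse, draw an independent copy of the hard one-step game at every step. Then $Q^*(s,\cdot)$ is the one-step table plus a constant. Conditional on the whole past, the agents play a $K$-round factorization on a fresh copy, so the one-step lower bound applies to every term. ∎

### C.4. Guarantees at Every State

**Proof of Theorem 6.2.** It suffices to prove the lower bound in mode best and the upper bound in mode last.

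**Lower bound.** Take a $\delta$-safe $K$-round factorization with tolerance $\eta$. Let $h$ be a sequence of fewer than $K$ proposals. Define $W_i^{h,a}$ as the set of states at distance less than $\eta$ from some observation on which agent $i$ makes its announcements in $h$ and then announces $a$. This set is open.

Put $W^\varnothing=X$ and $W^{hu}=\bigcap_iW_i^{h,u_i}$. If $s\in W^h$, then some admissible observations produce $h$ at $s$. For each $i$, the sets $W_i^{h,a}$, $a\in[m]$, cover $W^h$.

For $s\in W^h$, let $p_i^h(s)$ be the probability vector on $[m]$ whose entries are proportional to $\min\{1,\operatorname{dist}(s,X\setminus W_i^{h,a})\}$. For each $i$, divide $[0,1]$ into $m$ consecutive intervals with these probabilities as lengths. Let $\mu_s^h(u)$ be the length of the intersection, over all $i$, of agent $i$'s interval number $u_i$. Three facts follow.

- The probability vector $\mu_s^h$ is continuous in $s\in W^h$.
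- If $\mu_s^h(u)>0$, then $s\in W^{hu}$.
- There are at most $n(m-1)$ interior cut points, so $\mu_s^h$ has at most $L$ positive entries.

Set $P_s(\varnothing)=1$. Define $P_s(hu)=P_s(h)\mu_s^h(u)$ for $s\in W^h$, and $P_s(hu)=0$ otherwise. By induction, $P_s(h)$ vanishes outside $W^h$ and is continuous on $X$. At points outside $W^h$, continuity of $P_s(hu)$ follows from $0\le P_s(hu)\le P_s(h)$. On sequences of length $k$, $P_s$ is a probability distribution with at most $L^k$ positive entries.

Now give each action $u$ the weight

$$\big(\delta-\operatorname{reg}(Q_s,u)\big)_+\sum_{k=1}^K\ \sum_{h\in\mathcal U^{k-1}}P_s(hu).$$

A full transcript of positive mass can occur at $s$, so by safety it contains a proposal with regret below $\delta$. The total weight is therefore positive. Normalizing gives a map as in Definition 6.1, and so

$$g_\delta\le L+L^2+\dots+L^K<L^{K+1}.$$

Hence $K\ge\lceil\log_Lg_\delta\rceil-1$.

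**Upper bound.** Let $p$ attain $g=g_\delta$. Put $k=\lceil\log_Lg\rceil$ and $\varepsilon=1/((8k+3)g^2)$. By uniform continuity, choose $\eta$ so that $\operatorname{dist}(\tau,s)<\eta$ implies $\|p(\tau)-p(s)\|\le\varepsilon$.

Sort the entries of $p(s)$ in decreasing order and append a zero. For $j\le g$, let the *score* $a_j(s)$ be entry $j$ minus entry $j+1$. The scores sum to the largest entry, which is at least $1/g$. So some score is at least $1/g^2$. Agent $i$'s estimate $a_j(\tau_i)$ has error at most $2\varepsilon$.

The agents maintain a public set of candidate indices, initially $[g]$. In each round they split it into $L$ parts as evenly as possible, and each agent owns $m-1$ of the first $L-1$ parts. An agent names a part it owns if that part contains an index whose estimated score is within $4\varepsilon$ of its estimated maximum over the candidates. Otherwise it passes. The team keeps the first part named, or the last part if everyone passes.

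A named part contains an index whose true score is within $8\varepsilon$ of the best among the candidates. If everyone passes, the best index is in the last part, since an agent that owned it would not have passed. After $k$ rounds one index $j$ remains, and

$$a_j(s)\ge1/g^2-8k\varepsilon=3\varepsilon.$$

This gap exceeds $2\varepsilon$. The $j$ heaviest actions therefore form the same set under $p(s)$ and under every $p(\tau_i)$, and all have positive mass under $p(s)$. In round $k+1$, each agent announces its coordinate of the lexicographically first action in that set. This action has regret below $\delta$. ∎

**Proof of Corollary 6.3.** (a) We use the lemma of Knaster et al. (1929). It concerns closed subsets $F_u$ of a simplex, indexed by its vertices. If every face is covered by the sets indexed by that face's vertices, then the sets have a common point.

Let $p$ be as in Definition 6.1. For a probability vector $x$ on $\mathcal U$, put $s(x)=x/\max_ux_u$. Let $F_u$ be the closed set of those $x$ for which $u$ is a heaviest action of $p(s(x))$. An action with $x_u=0$ has regret one at $s(x)$, so it receives no mass. The covering condition therefore holds. At a common point of the $F_u$, the vector $p(s(x))$ is uniform on all $N$ actions. Thus $g_\delta=N$. The order of $K_\delta$ follows from Theorem 6.2, $K_\delta\ge1$ and $\ln L\asymp\ln(nm)$.

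(b) Triangulate $[0,1]^D$ so finely that an optimal action at a vertex has regret below $\delta$ throughout each simplex containing that vertex. Choose one optimal action per vertex, and let $p(s)$ mix these actions by barycentric coordinates. This map is continuous and uses at most $D+1$ actions at each state. ∎

## D. Limitations

Theorem 4.1 is a worst-case statement, and a particular task may lose far less. We have not optimized the constants, and the explicit multi-round lower bound exceeds the dictator's $2\eta$ only for large teams. We report no experiments.

The upper bounds assume accuracy in every entry of the table. Their schemes may enumerate the joint action space, and we do not show that gradient training finds them.

Part (c) of Theorem 4.1 assumes that the stopping critic evaluates the true payoff. With any other critic that selects among $K\le n$ proposals, the lower bound of part (b) still applies. Part (d) is tight when $m\ge n$, but in general its bounds differ by a factor of order $1+\log_mn$.
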